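\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\textbf{A sharp computational threshold for uniform stable block-sparse recovery in the sparse Gaussian regime, assuming spiked Wishart hardness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Non-convex $l_2/l_p$ minimization recovers block-sparse signals from fewer Gaussian measurements than $l_2/l_1$ minimization. We ask whether any efficient algorithm can do the same. Consider signals with $M$ blocks of length $d$, at most $s$ of them nonzero, where $M/s\to\infty$, $s\geq M^{\Omega(1)}$ and $d=(M/s)^{o(1)}$. We determine to first order the number $n_1$ of Gaussian measurements at which $l_2/l_1$ minimization starts to recover all such signals. It interpolates between $2es\log(M/s)$ for short blocks and $4sd$ for long ones. For every $p<1$, the global $l_2/l_p$ minimizer recovers all signals stably from a constant fraction fewer. Our main theorem assumes that detection in a negatively spiked Wishart model with a sparse centered Bernoulli spike is hard far below the spectral threshold. Under this assumption, for each fixed $\eta>0$, no polynomial-time algorithm stably recovers all block $s$-sparse signals from $(1-\eta)n_1$ Gaussian measurements. In this setting the convex program is therefore optimal among efficient stable decoders, including the leading constant. Ordinary sparsity is the case $d=1$.

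{\bf Keywords.}~~Compressed sensing; block sparsity; mixed $l_2/l_p$ minimization; strong threshold; statistical-computational gap.
\end{quote}

\section{Introduction}\label{sec.1}

Block-sparse compressed sensing seeks a signal $x\in\R^N$ from measurements
\[
y=\Phi x+e,\qquad \Phi\in\R^{n\times N},\qquad \|e\|_2\leq\varepsilon .
\]
Here $N=Md$, the signal consists of blocks $x[1],\dots,x[M]\in\R^d$, and it is block $s$-sparse if at most $s$ blocks are nonzero \cite{EM}. With $\|x\|_{2,p}^p=\sum_i\|x[i]\|_2^p$, the standard decoders are
\begin{equation}\label{eq.prog}
\hat x\in\arg\min_{\tilde x\in\R^N}\|\tilde x\|_{2,p}^p\quad\mbox{s.t.}\quad\|y-\Phi\tilde x\|_2\leq\varepsilon,\qquad 0<p\leq1 .
\end{equation}
The program is convex for $p=1$. For $p<1$ it is NP-hard on worst-case matrices \cite{GJY}. The usual goal is a guarantee that tolerates noise and holds for all signals at once.

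\begin{definition}\label{def.1}
A decoder with input $(\Phi,y,\varepsilon)$ is \emph{$K$-stable for $\Phi$} if, whenever $x$ is block $s$-sparse and $\|y-\Phi x\|_2\leq\varepsilon$, its output satisfies $\|\hat x-x\|_2\leq K\varepsilon$. A randomized decoder must achieve this with probability at least $1/2$ on each input.
\end{definition}

Huang, Liu, Hou and Wang \cite{HLHW} proved such a guarantee for (\ref{eq.prog}) under a high-order block restricted isometry condition, extending \cite{ZL}. They then estimated how many random measurements enforce the condition as $M/s\to\infty$, and they treated the non-convex problem numerically by ADMM. As in \cite{CS,WXT,WWX}, the reason to take $p<1$ is to save measurements. However, the guarantees concern global minimizers, which the numerical methods are not known to find. This leaves a basic question. \emph{For a Gaussian matrix, can any efficient decoder meet Definition \ref{def.1} with fewer measurements than $l_2/l_1$ minimization?}

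Put $L=\log(M/s)$. For $d=1$, Donoho and Tanner \cite{DT} showed that about $2esL$ Gaussian measurements suffice for $l_1$ minimization to recover all sparse signals, while about $2sL$ suffice for a signal fixed in advance. Stojnic, Parvaresh and Hassibi \cite{SPH} asked for efficient recovery from an optimal number of Gaussian measurements and studied the block case. Stojnic's bound for long blocks \cite{S09} becomes $4sd$ in the sparse limit, whereas uniqueness requires only $2sd$. For signals independent of the matrix, non-convex message passing improves on the convex program when blocks are long \cite{DJM}.

There is evidence of a computational barrier on the scale $sL$ when $d=1$ and the signal is independent of the matrix. It comes from the overlap gap property \cite{GZ} and from low-degree polynomials \cite{FP}. Such signals cannot give a barrier above $2sL$, since $l_1$ minimization then recovers them. Reductions from negatively spiked Wishart models give hardness of certifying restricted isometry \cite{DKWB} and of sparse regression with correlated designs \cite{BDT,KKMR}. To our knowledge, no earlier result gives a barrier for uniform recovery with i.i.d.\ Gaussian matrices anywhere between $2sL$ and $2esL$.

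We answer the question for sequences of dimensions such that
\begin{equation}\label{eq.regime}
L\to\infty,\qquad s\geq M^{c_0}\ \mbox{ for a fixed }c_0>0,\qquad \log d=o(L).
\end{equation}
We find the threshold $n_1$ of $l_2/l_1$ minimization, and we show that each $p<1$ improves on it by a constant factor. These two facts are unconditional. We then prove that no polynomial-time stable decoder improves on $n_1$ by a constant factor, provided that a negatively spiked Wishart problem is hard (Assumption \ref{ass.1}). The assumption involves only orders of magnitude, and the sharp constant comes from the reduction.

The reduction hides a Wishart instance in those blocks of $\Phi$ whose correlation with $y$ lies in a narrow window. The main step is to prove that the resulting matrix, viewed without $y$, is asymptotically Gaussian in total variation right up to $n_1$. A decoder that works for all signals must then work for the hidden one. This is a form of quiet planting \cite{KZ}. The use of negative spikes as a source of hardness is due to Bandeira, Kunisky and Wein \cite{BKW}.

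Section \ref{sec.2} contains notation, lemmas and the hardness assumption. Section \ref{sec.3} states the results, Section \ref{sec.4} proves them, and Section \ref{sec.5} concludes.

\section{Preliminaries}\label{sec.2}

We write $\|\cdot\|$ for the Euclidean norm. The vector $x_T$ agrees with $x$ on the blocks in $T$ and vanishes elsewhere. The vector $x_{\max(s)}$ keeps the $s$ largest blocks, and $x_{-\max(s)}=x-x_{\max(s)}$. A \emph{standard Gaussian} array has i.i.d.\ $\mathcal N(0,1)$ entries. A \emph{Gaussian measurement matrix} is $\Phi=G/\sqrt n$ with $G\in\R^{n\times N}$ standard Gaussian. ``With high probability'' means with probability $1-o(1)$.

Let $\chi_d$ be the norm of a standard Gaussian vector in $\R^d$, and set
\[
\Lambda_d(u)=\tfrac12\big(u^2-d-d\log(u^2/d)\big),\qquad \Lambda_0(u)=\tfrac12u^2 .
\]
We use three standard facts.
\begin{itemize}
\item[(F1)] $\PP(\chi_d\geq u)\leq e^{-\Lambda_d(u)}$ for $u\geq\sqrt d$, and $\PP(\chi_d\leq u)\leq e^{-\Lambda_d(u)}$ for $u\leq\sqrt d$.
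\item[(F2)] The density of $\chi_d$ is within absolute constant factors of $(\sqrt d/u)e^{-\Lambda_d(u)}$.
\item[(F3)] If $r$ is the inner product of two independent uniform unit vectors in $\R^d$, then $\PP\big((1-r^2)^{(d-1)/2}\leq u\big)\leq u$ for $0\le u\le1$. For $d=1$ the power is read as $1$.
\end{itemize}
They follow from Chernoff's bound, Stirling's formula and the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$ of $1-r^2$, respectively.

For $w,\tau>0$ and $d\geq0$, define
\begin{equation}\label{eq.I}
I(w,d,\tau)=\int_\tau^{\sqrt w-\sqrt d}\sqrt{\big((\sqrt w-\sqrt d)^2-u^2\big)\big((\sqrt w+\sqrt d)^2-u^2\big)}\;\frac{\mathrm du}{u}
\end{equation}
if $\tau<\sqrt w-\sqrt d$, and $I(w,d,\tau)=0$ otherwise. This is the familiar large deviation rate for the least singular value of a Gaussian matrix, although we do not use that fact. The function $I$ is continuous, and it is homogeneous of degree one in $(w,d,\tau^2)$. Where it is positive, it is strictly increasing in $w$ and strictly decreasing in $\tau$. It tends to infinity with $w$. The next formula links our upper and lower bounds.

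\begin{lemma}\label{lem.var}
We have
\begin{equation}\label{eq.var}
I(w,d,\tau)=\frac12\sup_{0<\alpha<\beta<1}\Big[-w\log(1-\alpha)+d\log(1-\beta)-\tau^2\frac{\alpha\beta}{\beta-\alpha}\Big].
\end{equation}
If $d>0$ and $I>0$, the supremum is attained. At a maximizer, $\mu=\tau\alpha\beta/(\beta-\alpha)$ satisfies $\mu^2(1-\alpha)=w\alpha^2$.
\end{lemma}

\begin{proof}
Let $J$ be the right side of (\ref{eq.var}), and suppose first that $d>0$. Taking $\beta=2\alpha\to0$ shows that $J\geq0$. If $\tau<\sqrt w-\sqrt d$, taking $(\alpha,\beta)$ to be a small multiple of $(w^{-1/2},d^{-1/2})$ shows that $J>0$.

The bracket is at most $-w\log(1-\alpha)-\tau^2\alpha/(1-\alpha)$, so $J$ is finite. Where the bracket exceeds a positive constant, $\alpha$ stays away from $0$ and $1$, and then $\beta$ stays away from $\alpha$ and $1$. Hence a positive supremum is attained. The stationarity equations are
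\[
\mu^2(1-\alpha)=w\alpha^2,\qquad \mu^2(1-\beta)=d\beta^2 .
\]
Solving them for $\mu/\alpha$ and $\mu/\beta$, whose difference is $\tau$, gives
\[
2\tau=\sqrt{\mu^2+4w}-\sqrt{\mu^2+4d}.
\]
This forces $\tau<\sqrt w-\sqrt d$, and it identifies $\mu$ with the integrand of (\ref{eq.I}) at $u=\tau$.

The function $J$ is convex in $\tau^2$, hence locally Lipschitz in $\tau$. Wherever it is positive and differentiable, $\partial_\tau J=-\mu$. Integration gives $J=I$. The case $d=0$ follows by letting $d\downarrow0$.
\end{proof}

The following inequality controls all large overlaps in our second moment calculation.

\begin{lemma}\label{lem.key}
Let $0<\theta<1$, $0\leq d\leq w$, $0<\tau^2\leq\theta w$, $0<\rho\leq1$ and $|q|,|r|<1$. Put $P=\theta\rho r$. Then
\[
\frac{w}{2\rho}\log\frac{1-q^2}{1-P^2}+\frac d2\log\frac{1-r^2}{1-q^2}+\tau^2\frac{(r-q)(q-P)}{(1-\theta\rho)(1-q^2)}\leq I(w,d,\tau).
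\]
For $d=0$, the inequality without the middle term also holds when $|r|=1$.
\end{lemma}

\begin{proof}
Call the three terms $F_1,F_2,F_3$. Replacing $q$ and $r$ by their absolute values does not decrease the sum, so assume $q,r\geq0$.

If $q\geq r$, then $F_3\leq0$ and $F_1+F_2\leq\frac{w-d}2\log\frac{1-q^2}{1-r^2}\leq0$.

If $P\leq q<r$, then $F_2\leq0$. We have $1-\theta\rho=(r-P)/r$ and $\frac{r-q}{r-P}\leq\frac{1-q}{1-P}$. Hence
\[
F_3\leq\tau^2r\,\frac{q-P}{1-P^2},\qquad
F_1\leq-\frac w{2\rho}\,\frac{q^2-P^2}{1-P^2}\leq-\theta wr\,\frac{q-P}{1-P^2},
\]
and the sum is again nonpositive.

If $q<P$, set
\[
\alpha_0=\frac{P^2-q^2}{1-q^2},\qquad
\alpha=\frac{2r(P-q)(r+q)}{(1-q^2)(r+P)},\qquad
\beta=\frac{r^2-q^2}{1-q^2}.
\]
Direct calculation gives
\[
\frac1\alpha-\frac1\beta=\frac{(1-q^2)(r-P)}{2r(P-q)(r-q)}>0 .
\]
Thus $0<\alpha<\beta<1$, $F_2=\frac d2\log(1-\beta)$ and $F_3=-\frac{\tau^2}2\frac{\alpha\beta}{\beta-\alpha}$. Moreover,
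\[
2P(r+q)-(r+P)(P+q)=(P-q)(r-P)\geq0,
\]
so $\alpha\geq(r/P)\alpha_0\geq\alpha_0/\rho$. Convexity now gives $F_1=-\frac w{2\rho}\log(1-\alpha_0)\leq-\frac w2\log(1-\alpha)$, and Lemma \ref{lem.var} applies. The last assertion follows by continuity.
\end{proof}

We also need Gordon's comparison theorem. Its exponential form was applied to strong thresholds by Stojnic \cite{S13}.

\begin{lemma}[\cite{Gor}]\label{lem.gor}
Let $\mathcal C$ be a compact set of unit vectors in $\R^N$. Let $G\in\R^{n\times N}$, $g\in\R^n$, $\xi\in\R^N$ and $g_0\in\R$ be independent and standard Gaussian. Then $\min_{h\in\mathcal C}\|Gh\|+g_0$ stochastically dominates $\|g\|-\max_{h\in\mathcal C}\ip\xi h$. In particular, for $\lambda>0$,
\[
\E e^{-\lambda\min_{\mathcal C}\|Gh\|}\leq e^{-\lambda^2/2}\;\E e^{-\lambda\|g\|}\;\E e^{\lambda\max_{\mathcal C}\ip\xi h}.
\]
\end{lemma}

We now describe the source of hardness.

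\begin{definition}[Negatively spiked Wishart model]\label{def.2}
Let $s\leq m$, $0<\nu<1$ and $\theta=1-\nu^2$. Under the \emph{null law}, $A\in\R^{n\times m}$ is standard Gaussian. Under the \emph{planted law}, first draw $v\in\R^m$ with independent entries
\begin{equation}\label{eq.prior}
v_j=\begin{cases}1/\sqrt s&\mbox{with probability }s/(m+s),\\ -\sqrt s/m&\mbox{otherwise.}\end{cases}
\end{equation}
These have mean $0$ and variance $1/m$. Replace $v$ by $0$ if $\theta\|v\|^2\geq1$. Then draw the rows of $A$ independently from $\mathcal N(0,\mathrm{Id}-\theta vv^\top)$.
\end{definition}

\begin{assumption}\label{ass.1}
Consider any sequence of parameters with
\[
s\to\infty,\qquad s\leq n\leq s^{3/2},\qquad n=o(m),\qquad m\leq s^{O(1)},\qquad \nu\geq s^{-1/10}.
\]
For every randomized polynomial-time test, the acceptance probabilities under the null and planted laws differ by $o(1)$.
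\end{assumption}

Algorithms may depend on the parameter sequence. As usual for Gaussian models, we ignore rounding. Our reduction uses arithmetic operations, comparisons, square roots and Gaussian samples.

Hardness of negatively spiked models is assumed in \cite{BKW,BKW2} for priors of constant density, and in \cite{DKWB,BDT,KKMR} for sparse priors with random signs. Assumption \ref{ass.1} is the version for a sparse centered Bernoulli prior. We do not claim that it follows formally from those versions. It has the same kind of support, as the next lemma shows. The lemma is not used in the proofs of the theorems.

\begin{lemma}\label{lem.ld}
In the range of Assumption \ref{ass.1}, let $F$ be a polynomial in $A$ of degree $\ell=o(s^2/n)$ with null variance one. Then its null and planted means differ by $o(1)$.
\end{lemma}

\begin{proof}
By the formula for the low-degree likelihood ratio in \cite{BKW}, the largest possible squared difference is
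\[
\sum_{1\leq j\leq\ell/2}\binom{n/2+j-1}{j}\theta^{2j}\,\E\ip v{v'}^{2j},
\]
where $v'$ is an independent copy of $v$. Replacing a spike by zero only decreases these moments. Without that replacement, $\ip v{v'}$ is a sum of independent centered terms bounded by $1/s$, with total variance $1/m$. Bernstein's inequality gives $\E\ip v{v'}^{2j}\leq(Cj/m)^j+(Cj/s)^{2j}$. The binomial coefficient is at most $(en/j)^j$. So the $j$th term is at most $(C'n/m)^j+(C'n\ell/s^2)^j$, and the sum tends to zero.
\end{proof}

\section{Main Results}\label{sec.3}

Let $\tau_*>\sqrt d$ solve $\Lambda_d(\tau_*)=L$. For $0<p\leq1$, put
\[
\kappa_p=\sqrt{b_p^{\,b_p}(1-b_p)^{1-b_p}},\qquad b_p=\max\Big\{\frac12,\frac p{2-p}\Big\}.
\]
Thus $\kappa_1=1$, and $\kappa_p<1$ for $p<1$. Define
\begin{equation}\label{eq.np}
n_p=s\,w_p,\qquad\mbox{where }w_p\mbox{ is the unique solution of }\ I(w_p,d,\kappa_p\tau_*)=L .
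\end{equation}
Throughout this section, $\Phi$ is a Gaussian measurement matrix and $\eta\in(0,1)$ is fixed. The first two theorems are unconditional.

\begin{theorem}\label{the.1}
Let $0<p\leq1$. There are $C,c>0$, depending only on $p$ and $\eta$, with the following property. If $L\geq C$ and $n\geq(1+\eta)n_p$, then with probability at least $1-e^{-cn}$ the decoder (\ref{eq.prog}) is $C$-stable for $\Phi$. In particular, it recovers every block $s$-sparse signal exactly when $\varepsilon=0$.
\end{theorem}

\begin{theorem}\label{the.2}
Suppose that (\ref{eq.regime}) holds and $n\leq(1-\eta)n_1$. With high probability, some block $s$-sparse $x$ does not minimize $\|\tilde x\|_{2,1}$ subject to $\Phi\tilde x=\Phi x$.
\end{theorem}

So $n_1$ is the threshold of the convex program. Our main result extends the lower bound to all efficient stable decoders, even those whose noise amplification grows with the dimension.

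\begin{theorem}\label{the.3}
Suppose that Assumption \ref{ass.1} and (\ref{eq.regime}) hold. Let $n\leq(1-\eta)n_1$ and $1\leq K\leq(M/s)^{o(1)}$. Then every randomized polynomial-time decoder satisfies
\[
\PP\big(\mbox{the decoder is $K$-stable for }\Phi\big)\longrightarrow0 .
\]
\end{theorem}

\begin{corollary}\label{cor.1}
For each $p\in(0,1)$ there is $c_p>0$ such that the following holds under (\ref{eq.regime}) with $n=\lfloor(1-c_p)n_1\rfloor$. With high probability, $l_2/l_p$ minimization is $O(1)$-stable for $\Phi$. Under Assumption \ref{ass.1}, each polynomial-time decoder is $(M/s)^{o(1)}$-stable for $\Phi$ only with probability $o(1)$.
\end{corollary}

\begin{remark}\rm
If $d=o(L)$, then $\tau_*^2\sim2L$, and $2I(w,0,\tau)=w\log(w/\tau^2)-w+\tau^2$ for $w\ge\tau^2$. If $d/L\to\infty$, then $\tau_*^2\sim d$ and $w_1\sim(\sqrt d+\tau_*)^2$. Hence
\[
n_1\sim\begin{cases}2e\,s\log(M/s),&d/L\to0,\\ 4sd,&d/L\to\infty .\end{cases}
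\]
For $p=1$, these two ends of Theorem \ref{the.1} recover the constants of \cite{DT} and \cite{S09}. For $d=1$, Theorem \ref{the.3} says, under its hypotheses, that no efficient stable decoder removes the factor $e$ between the weak and strong Donoho--Tanner thresholds.
\end{remark}

\begin{remark}\rm
For $p\leq2/3$, the constants $2e\approx5.44$ and $4$ become about $3.59$ and $2.91$ in $n_p$. We do not claim that $n_p$ is sharp for $p<1$. As in \cite{HLHW}, Theorem \ref{the.1} extends to arbitrary $x$: if $\varepsilon\geq\|e\|+\|\Phi x_{-\max(s)}\|$, then $\|\hat x-x\|\leq C\varepsilon+\|x_{-\max(s)}\|$.
\end{remark}

\begin{remark}\rm
If $s=M^b$ with $b\in(0,1)$ fixed, the proof uses Assumption \ref{ass.1} only for $n=s^{1+o(1)}$, $m\geq s^{1+\Omega(1)}$ and $\nu=s^{-o(1)}$. The sample size is then smaller by a power of $s$ than the conjectured detection threshold, which is about $\min\{m,s^2\}$.
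\end{remark}

\section{The proofs of Main Results}\label{sec.4}

Put $D=d+L$ and $w=n/s$. It suffices to prove each assertion along a subsequence of an arbitrary sequence of dimensions. We may therefore assume that $d/D\to\bar d$ and $L/D\to\bar L$, where $\bar d+\bar L=1$. By homogeneity and continuity,
\[
\tau_*/\sqrt D\to\bar\tau>0,\qquad w_p/D\to\bar w_p .
\]
Here $\bar\tau\geq\sqrt{\bar d}$ solves $\Lambda_{\bar d}(\bar\tau)=\bar L$, and $\bar w_p$ is the unique solution of
\[
I(\bar w_p,\bar d,\kappa_p\bar\tau)=\bar L,\qquad \bar w_p\geq(\sqrt{\bar d}+\kappa_p\bar\tau)^2 .
\]
The monotonicity properties of $I$ give
\begin{equation}\label{eq.strict}
\bar\tau^2<\bar w_1,\qquad \bar w_p<\bar w_1\quad(p<1).
\end{equation}

\subsection{Recovery above the threshold}

\noindent\textbf{Proof of Theorem \ref{the.1}.}
Let $\mathcal C$ be the set of unit vectors $h$ with $\|h_{-\max(s)}\|_{2,p}\leq\|h_{\max(s)}\|_{2,p}$. If $x$ is block $s$-sparse and feasible for (\ref{eq.prog}), then $\hat x-x$ is a multiple of an element of $\mathcal C$, by the triangle inequality for $\|\cdot\|_{2,p}^p$ \cite[Lemma 2.3]{HLHW}. Also $\|\Phi(\hat x-x)\|\leq2\varepsilon$. So it suffices to prove that
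\begin{equation}\label{eq.goal}
\PP\Big(\min_{h\in\mathcal C}\|Gh\|\leq c\sqrt n\Big)\leq e^{-cn}.
\end{equation}
We may take $n=\lceil(1+\eta)n_p\rceil$. For larger $n$, split the rows into groups of this size and discard the remainder. At least half of the groups satisfy the lower bound, except with exponentially small probability.

Let $h\in\mathcal C$, and let $S$ index its $s$ largest blocks. Then
\[
\|h_{S^c}\|^2\leq\max_{i\notin S}\|h[i]\|^{2-p}\,\|h_S\|_{2,p}^p\leq\|h_S\|^2 .
\]
H\"older's inequality and $\|h_{S^c}\|_{2,p}^p\leq s^{1-p/2}\|h_S\|^p$ give
\[
\|h_{S^c}\|_{2,1}\leq\sqrt s\,\|h_S\|^{\frac p{2-p}}\|h_{S^c}\|^{1-\frac p{2-p}}
\leq\sqrt s\,\|h_S\|^{b_p}\|h_{S^c}\|^{1-b_p}\leq\kappa_p\sqrt s .
\]
Consequently, for every $\xi\in\R^N$,
\begin{equation}\label{eq.width}
\ip\xi h\leq\kappa_p\tau_*\sqrt s+\sqrt{Q_S},\qquad Q_S=\|\xi_S\|^2+\sum_{i\notin S}(\|\xi[i]\|-\tau_*)_+^2 .
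\end{equation}
Since $\Lambda_d''\geq1$, (F1) gives $\PP(\chi_d\geq\tau_*+u)\leq(s/M)e^{-u^2/2}$. For $0<\beta<1$, integration yields
\[
\E e^{\frac\beta2(\chi_d-\tau_*)_+^2}\leq1+\frac sM\,\frac\beta{1-\beta}.
\]
Use $\lambda\sqrt{Q_S}\leq\lambda^2/(2\beta)+\beta Q_S/2$ in (\ref{eq.width}), and sum over the at most $e^{s(L+1)}$ sets $S$. For standard Gaussian $\xi$ we obtain
\begin{equation}\label{eq.mgf}
\log\E e^{\lambda\max_{\mathcal C}\ip\xi h}\leq sL+\lambda\kappa_p\tau_*\sqrt s+\frac{\lambda^2}{2\beta}-\frac{sd}2\log(1-\beta)+\frac s{1-\beta}.
\end{equation}

Now $w/D\to\bar w=(1+\eta)\bar w_p$. Choose $d_1>\bar d$ so that $I_1:=I(\bar w,d_1,\kappa_p\bar\tau)>\bar L$. Take $\alpha,\beta,\mu$ from Lemma \ref{lem.var} for these parameters, and put $\lambda=\mu\sqrt{sD}$. By (F2) and Laplace's method,
\[
\frac1{sD}\log\E e^{-\lambda\chi_n}\to-\min_{u>0}\{\mu u+\Lambda_{\bar w}(u)\}
=-\frac{\mu^2(1-\alpha)}{2\alpha}+\frac{\bar w}2\log(1-\alpha).
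\]
Indeed, $\mu^2(1-\alpha)=\bar w\alpha^2$ shows that the minimizer is $u=\mu(1-\alpha)/\alpha$. Combining this with (\ref{eq.mgf}) and Lemma \ref{lem.gor},
\begin{align*}
\limsup\frac1{sD}\log\E e^{-\lambda\min_{\mathcal C}\|Gh\|}
&\leq\bar L+\mu\kappa_p\bar\tau-\frac{\mu^2}2\Big(\frac1\alpha-\frac1\beta\Big)+\frac{\bar w}2\log(1-\alpha)-\frac{d_1}2\log(1-\beta)\\
&=\bar L-I_1<0 .
\end{align*}
Markov's inequality gives (\ref{eq.goal}) along the subsequence. The constants can be chosen uniformly, since otherwise a sequence of counterexamples would have a subsequence of this kind. \qed

\subsection{Hiding a Wishart instance in a Gaussian matrix}\label{sec.plant}

In this subsection we assume (\ref{eq.regime}) and
\begin{equation}\label{eq.par}
w/D\to\bar w\in(\bar\tau^2,\bar w_1),\qquad \nu\leq w^{-2},\qquad\log(1/\nu)=o(L).
\end{equation}
These requirements are compatible because $\log D=o(L)$. For a small fixed $\gamma\in(0,1/4)$, put
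\[
\theta=1-\nu^2,\qquad\delta=e^{-\gamma L},\qquad m=\lceil s/\delta\rceil,\qquad \pi=(1-s^{-1/3})\,m/M .
\]
\emph{Both $\delta$ and $1/s$ are eventually smaller than every fixed power of $\nu$.} In particular, $(n,m,s,\nu)$ lies in the range of Assumption \ref{ass.1}.

By (F2) and continuity, there is $\tau\geq\sqrt d$ with
\[
\PP(\tau\leq\chi_d\leq\tau+\delta)=\pi .
\]
Fact (F1) gives $\tau\leq\tau_*$, and then (F2) gives $\Lambda_d(\tau)=(1-2\gamma+o(1))L$. If $\gamma$ is small enough, there is $c>0$ such that eventually
\begin{equation}\label{eq.room}
d\leq\tau^2\leq\tau_*^2\leq\theta w,\qquad I(w,d-1,\tau)\leq(1-c)L .
\end{equation}
For $\bar L>0$, the last inequality follows from $I(\bar w,\bar d,\bar\tau)<\bar L$ and continuity. For $\bar L=0$, we have $\bar d=\bar\tau=1$ and $\bar w<4$, so $I(w,d-1,\tau)=0$ eventually. We fix such a $\gamma$.

Given $A\in\R^{n\times m}$, construct $(\Phi,y)$ as follows.
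\begin{enumerate}
\item Draw a uniform unit vector $u\in\R^n$ and standard Gaussian $g\in\R^N$ and $G_0\in\R^{n\times N}$, all independent. Let $U=\{i:\tau\leq\|g[i]\|\leq\tau+\delta\}$. If $|U|>m$, return $(G_0/\sqrt n,0)$.
\item Let $\hat g_i\in\R^N$ equal $g[i]/\|g[i]\|$ on block $i$ and zero elsewhere. Let $V$ have the orthonormal columns $\hat g_i$, $i\in U$. Let $A_U$ consist of the first $|U|$ columns of $A$, indexed by $U$ in increasing order.
\item Put
\[
B=A_UV^\top+G_0(\mathrm{Id}-VV^\top),\qquad G=ug^\top+(\mathrm{Id}-uu^\top)B,
\]
and return $\Phi=G/\sqrt n$ and $y=(\tau/\sqrt w)\,u$.
\end{enumerate}

\begin{proposition}\label{prop.1}
Let $A$ have the planted law. Let $S\subset U$ index the positive spike entries assigned to $U$, and put $x=s^{-1/2}\sum_{i\in S}\hat g_i$.
\begin{itemize}
\item[\rm(i)] With high probability,
\[
(1-\delta-s^{-1/4})s\leq|S|\leq s,\qquad\|A_U\mathbf 1_S\|\leq2\nu\sqrt{ns},\qquad\|y-\Phi x\|\leq2\nu .
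\]
\item[\rm(ii)] The total variation distance between the law of $G$ and the standard Gaussian law tends to zero.
\end{itemize}
\end{proposition}

\begin{proof}
The spike in Definition \ref{def.2} is replaced by zero with probability $o(1)$, because $\mathrm{Var}\|v\|^2\leq1/s$. Up to an error $o(1)$ in total variation, we may thus describe the construction as follows. Give every block an independent mark $v_i$ with law (\ref{eq.prior}), and put
\[
a=\sum_{i\in U}v_i\hat g_i,\qquad \mathcal E=\big\{|U|\leq m,\ \ 1-s^{-1/4}\leq\|a\|^2\leq1\big\}.
\]
On $\mathcal E$, given $u$, $g$ and the marks, the rows of $B$ are independent with law $\mathcal N(0,\mathrm{Id}-\theta aa^\top)$. Both $|U|/m$ and $\|a\|^2$ have mean $1-s^{-1/3}$ and variance at most $1/s$. Hence $\PP(\mathcal E)\to1$. On $\mathcal E$,
\begin{equation}\label{eq.ax}
\|a-x\|^2\leq s/m\leq\delta,\qquad 1-\delta-s^{-1/4}\leq\|x\|^2=|S|/s\leq1 .
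\end{equation}

The vector $Bx=A_U\mathbf 1_S/\sqrt s$ has independent centered Gaussian entries of variance $\|x\|^2-\theta\|x\|^4=(1+o(1))\nu^2$. Also $\ip gx=\tau\sqrt s+o(\nu\sqrt n)$. This proves (i). We prove (ii) in three steps.

\medskip\noindent\emph{Step 1: the second moment.}
Let $\mathbb Q$ be the standard Gaussian law of $G$. The density of $\mathcal N(0,\mathrm{Id}-\theta aa^\top)$ relative to $\mathcal N(0,\mathrm{Id})$ is
\[
\psi_a(h)=(1-\theta\|a\|^2)^{-1/2}\exp\Big(-\frac{\theta\ip ah^2}{2(1-\theta\|a\|^2)}\Big).
\]
On $\mathcal E$ we have $\psi_a(h)\leq f(\ip ah)$, where
\[
f(z)=\nu^{-1}e^{-z^2/(2b)},\qquad b=(\nu^2+s^{-1/4})/\theta .
\]
Given $u$ and the marks, both $a$ and $\mathcal E$ are functions of $g=G^\top u$. The law of $G$ restricted to $\mathcal E$ therefore has $\mathbb Q$-density
\[
\mathcal L(G)=\E_{u,\mathrm{marks}}\Big[\mathbf 1_{\mathcal E}\prod_{j=1}^{n-1}\psi_a(G^\top u_j)\Big],
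\]
where $u_1,\dots,u_{n-1}$ is any orthonormal basis of $u^\perp$. Since $\E_{\mathbb Q}\mathcal L=\PP(\mathcal E)\to1$, it suffices to prove that $\E_{\mathbb Q}\mathcal L^2\leq1+o(1)$.

Draw $G$ from $\mathbb Q$, and take two independent copies of $u$ and the marks. Primes refer to the second copy. Set
\begin{gather*}
q=\ip u{u'},\qquad h=\frac{g'-qg}{\sqrt{1-q^2}},\qquad h'=\frac{g-qg'}{\sqrt{1-q^2}},\\
z=\ip ah,\qquad z'=\ip{a'}{h'},\qquad R=\ip a{a'}.
\end{gather*}
Given $q$, the tuples $(g[i],g'[i],v_i,v_i')$ are i.i.d. The vector $h$ is standard Gaussian and independent of $g$ and the marks. The same holds for $h'$ and $g'$.

Choose the bases of $u^\perp$ and $u'^\perp$ to share $n-2$ vectors. The rows of $G$ along these vectors are independent of $(g,g')$. Each contributes the Gaussian integral $\E[\psi_a\psi_{a'}]=(1-\theta^2R^2)^{-1/2}$. The two remaining rows are $h$ and $h'$. Hence
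\begin{equation}\label{eq.second}
\E_{\mathbb Q}\mathcal L^2\leq\E Z,\qquad Z=\mathbf 1_{\mathcal E\cap\mathcal E'}\,f(z)f(z')\,(1-\theta^2R^2)^{-n/2}.
\end{equation}

\medskip\noindent\emph{Step 2: small overlaps.}
Let $\mathcal S$ be the event $|R|\leq1/(4w)$. Then
\begin{equation}\label{eq.small}
\E[Z;\mathcal S]\leq\E[f(z)f(z')]+\nu^{-2}\,\E\big[e^{nR^2}-1;\mathcal S\big].
\end{equation}
Given $q$, the pair $(z,z')$ is a sum of $M$ independent centered vectors. Its covariance matrix is $\sigma^2\mathrm{Id}$ with $\sigma^2=1-s^{-1/3}$. The off-diagonal entry vanishes because the marks are independent and centered. The third absolute moments of the summands add up to $O(s^{-1/2})$, and the third derivatives of $f(z)f(z')$ are $O(\nu^{-5})$. Lindeberg's replacement argument gives
\[
\E[f(z)f(z')]=\frac1{\nu^2(1+\sigma^2/b)}+O(\nu^{-5}s^{-1/2})=1+o(1).
\]

Likewise, given $q$, the overlap $R$ is a sum of independent centered terms bounded by $1/s$, with total variance at most $1/m$. Since $n=o(m)$, Bernstein's inequality gives
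\[
\PP(|R|\geq t)\leq2\exp\Big(-\frac{t^2}{2/m+2t/(3s)}\Big)\leq2e^{-5nt^2}\qquad\Big(0\le t\leq\frac1{4w}\Big).
\]
Thus $\E[e^{4nR^2};\mathcal S]=O(1)$. Apply $e^X-1\leq\sqrt X\,e^{2X}$ with $X=nR^2$, and then the Cauchy--Schwarz inequality. The last term of (\ref{eq.small}) is $O(\nu^{-2}\sqrt{n/m})=o(1)$. Hence $\E[Z;\mathcal S]\leq1+o(1)$.

\medskip\noindent\emph{Step 3: large overlaps.}
We show that $\E[Z;\mathcal S^c]\to0$. Since $Z\leq\nu^{-n-2}$, we may discard events of probability $o(\nu^{n+2})$. By (F3), (\ref{eq.ax}) and Gaussian tail bounds, we may thus assume that
\begin{equation}\label{eq.trunc}
1-q^2\geq\nu^4,\qquad|z|,|z'|\leq\sqrt s/\nu,\qquad|\ip{a-x}h|,\ |\ip{a'-x'}{h'}|\leq\delta^{1/4}\sqrt s .
\end{equation}
Indeed, on $\mathcal E\cap\mathcal E'$ the exceptional probabilities are at most $\nu^{2(n-1)}$, $4e^{-s/(2\nu^2)}$ and $4e^{-s/(2\sqrt\delta)}$.

Put $T=S\cap S'$, $k=|T|$ and $\rho=k/s$. By (\ref{eq.ax}), $|R-\ip x{x'}|\leq2\sqrt\delta$, and clearly $|\ip x{x'}|\leq\rho$. So on $\mathcal S^c\cap\mathcal E\cap\mathcal E'$,
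\begin{equation}\label{eq.k}
s/(5w)\leq k\leq s .
\end{equation}
In this range, every error of size $s\,\nu^{-O(1)}(\delta^{1/4}+s^{-1/4})$ is $o(k)$, uniformly. All errors denoted by $o(k)$ below are of this kind. Define
\[
r_i=\ip{\hat g_i}{\hat g_i'},\qquad r=\frac1k\sum_{i\in T}r_i,\qquad P=\theta\rho r=\theta\ip x{x'}.
\]
By (\ref{eq.trunc}),
\begin{equation}\label{eq.Z}
Z\leq e^{o(k)}(1-P^2)^{-n/2}\exp\Big(-\frac{\ip xh^2+\ip{x'}{h'}^2}{2b}\Big).
\end{equation}
From now on we retain only the first restriction in (\ref{eq.trunc}).

Fix a set $T$ whose size satisfies (\ref{eq.k}). We first integrate over the blocks outside $T$. Condition on $q$ and on the data of the blocks in $T$, with $T\subset S\cap S'$. Both $\ip{x_T}h$ and $\ip{x'_T}{h'}$ equal
\[
\zeta+O(\delta\sqrt s\,\nu^{-2}),\qquad\mbox{where}\quad\zeta=\rho\sqrt s\,\tau\,\frac{r-q}{\sqrt{1-q^2}} .
\]
Put $\lambda=\theta\zeta/(1-\theta\rho)$, so that $|\lambda|\leq\sqrt s\,\nu^{-O(1)}$. For $i\notin T$, put
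\[
Y_i=\exp\big(-\lambda\ip{x[i]}{h[i]}-\tfrac12\lambda^2\|x[i]\|^2\big),
\]
and define $Y_i'$ in the same way. On $\mathcal E$ we have $\|x_{T^c}\|^2\leq1-\rho$. Since $b+1=(1+s^{-1/4})/\theta$,
\begin{align*}
-\frac{\ip xh^2}{2b}&\leq\frac{b\lambda^2}2-\lambda\ip xh
\leq\frac{(b+1-\rho)\lambda^2}2-\lambda\ip{x_T}h+\sum_{i\notin T}\log Y_i\\
&=-\frac{\theta\zeta^2}{2(1-\theta\rho)}+o(k)+\sum_{i\notin T}\log Y_i .
\end{align*}
The same holds with primes. We have $\E[Y_i\mid g[i],v_i]=1$, and $Y_i=1$ unless $i\in S$. Therefore
\begin{align*}
\E[Y_iY_i';\,i\notin S\cap S']&\leq\E[Y_i;\,i\in S]+\E[Y_i';\,i\in S']+\PP(i\notin S\cup S')\\
&=1+\PP(i\in S\cap S')\leq1+\pi(s/m)^2 .
\end{align*}
The product of these bounds over $i\notin T$ is at most $e^{\delta s}=e^{o(k)}$. So the last factor of (\ref{eq.Z}), restricted to $\mathcal E\cap\mathcal E'\cap\{S\cap S'=T\}$, has conditional expectation at most
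\begin{equation}\label{eq.out}
\exp\Big(-k\tau^2\,\frac{\theta\rho}{1-\theta\rho}\,\frac{(r-q)^2}{1-q^2}+o(k)\Big).
\end{equation}

Next we integrate over the blocks in $T$. Relative to the law of two independent standard Gaussian vectors, the pair $(g[i],g'[i])$ has density
\[
(1-q^2)^{-d/2}\exp\Big(\frac{2q\ip{g[i]}{g'[i]}-q^2\|g[i]\|^2-q^2\|g'[i]\|^2}{2(1-q^2)}\Big).
\]
When both norms lie in $[\tau,\tau+\delta]$, this equals
\begin{equation}\label{eq.in}
(1-q^2)^{-d/2}\exp\Big(\tau^2\,\frac{q(r_i-q)}{1-q^2}+o(1)\Big).
\end{equation}
Under the independent law, the event $T\subset S\cap S'$ has probability at most $(\pi s/m)^{2k}\leq(s/M)^{2k}$. It is independent of the directions of the blocks. By (\ref{eq.Z}), (\ref{eq.out}) and (\ref{eq.in}), the sets $T$ of size $k$ contribute at most
\begin{equation}\label{eq.contr}
\binom Mk\Big(\frac sM\Big)^{2k}e^{o(k)}\,\E H
\end{equation}
to $\E[Z;\mathcal S^c]$, where
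\[
H=\mathbf 1_{\{1-q^2\geq\nu^4\}}\,(1-q^2)^{-kd/2}(1-P^2)^{-n/2}\exp\Big(k\tau^2\frac{(r-q)(q-P)}{(1-\theta\rho)(1-q^2)}\Big).
\]
In $\E H$, the variables $q$ and $r_i$ $(i\in T)$ are independent. They are distributed as in (F3), in dimensions $n$ and $d$ respectively.

Write $I_0=I(w,d-1,\tau)$. Apply Lemma \ref{lem.key} with $d-1$ in place of $d$, which (\ref{eq.room}) permits. Using $n=kw/\rho$ and Jensen's inequality $(1-r^2)^k\geq\prod_{i\in T}(1-r_i^2)$, we get
\[
H\leq e^{kI_0}\,\nu^{-2(k+1)}\,(1-q^2)^{-(n-1)/2}\prod_{i\in T}(1-r_i^2)^{-(d-1)/2}.
\]
By (F3), each of the last $k+1$ factors has moment of order $1-\omega$ at most $1/\omega$, for every $\omega\in(0,1)$. The definition of $H$ and (\ref{eq.k}) also give the crude bound $H\leq\exp(k\nu^{-8})$. Write $H=H^\omega H^{1-\omega}$ with $\omega=\nu^8$, and use the crude bound on the first factor. This yields
\[
\E H\leq\exp\big(kI_0+O(k\log(1/\nu))\big)=\exp\big(kI_0+o(kL)\big).
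\]
Finally, (\ref{eq.k}) gives
\[
\binom Mk\Big(\frac sM\Big)^{2k}\leq\Big(\frac{es}{\rho M}\Big)^k=e^{-kL+o(kL)}.
\]
By (\ref{eq.room}), the quantity (\ref{eq.contr}) is at most $e^{-ckL/2}$. Its sum over $k\geq1$ tends to zero. Thus $\E Z\leq1+o(1)$, and (ii) follows from (\ref{eq.second}).
\end{proof}

\subsection{Failure below the threshold}

\noindent\textbf{Proof of Theorem \ref{the.2}.}
Deleting rows preserves failure. So we may increase $n$ until (\ref{eq.par}) holds, with $\nu=w^{-2}$. By Proposition \ref{prop.1}(ii), it suffices to show that, with high probability, the hidden vector $x$ is not a minimizer for the constructed matrix.

Let $\tau_1>\sqrt d$ solve $\Lambda_d(\tau_1)=(1-\gamma)L$. Since $\Lambda_d'(t)\leq t$ and $\Lambda_d(\tau_1)-\Lambda_d(\tau)\to\infty$, we eventually have $\tau_1^2-\tau^2\geq2$. Also $\tau_1^2\leq w$. Hence $\tau/\tau_1\leq1-1/w$.

By (F2), the set $W=\{i:\|g[i]\|\geq\tau_1\}$ has at least $s/\sqrt\delta$ elements with high probability. Put
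\[
x_1=\frac{\tau\sqrt s}{\sum_{i\in W}\|g[i]\|}\sum_{i\in W}\hat g_i .
\]
Then $\ip g{x_1}=\tau\sqrt s$, $\|x_1\|_{2,1}\leq(1-1/w)\sqrt s$ and $\|x_1\|\leq\delta^{1/4}$. Given $g$ and the marks, the rows of $B$ have covariance at most $\mathrm{Id}$. So $\|y-\Phi x_1\|\leq\nu$ with high probability. By Proposition \ref{prop.1}(i), $\|\Phi(x-x_1)\|\leq3\nu$.

Consider the first $\lceil2n/d\rceil$ blocks of columns of $\Phi$. For a Gaussian measurement matrix, their $n$th singular value exceeds $1/3$ with high probability. By Proposition \ref{prop.1}(ii), this also holds for the constructed matrix. Hence there is $x_2$, supported on these blocks, with $\Phi x_2=\Phi(x-x_1)$ and
\[
\|x_2\|_{2,1}\leq9\nu\sqrt{2n}=o(\sqrt s/w).
\]
Thus $\Phi(x_1+x_2)=\Phi x$, while
\[
\|x_1+x_2\|_{2,1}\leq\Big(1-\frac1{2w}\Big)\sqrt s<(1-\delta-s^{-1/4})\sqrt s\leq\|x\|_{2,1}.
\]
So $x$ is not a minimizer. \qed

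\medskip
\noindent\textbf{Proof of Theorem \ref{the.3}.}
Suppose that, along a subsequence, a polynomial-time decoder is $K$-stable with probability at least $p_0>0$. Then $n\geq sd$, since otherwise the kernel of $\Phi$ contains a line of block $s$-sparse vectors.

Increase $n$ until the first condition in (\ref{eq.par}) holds. The decoder ignores the added rows and rescales the others. With the new value of $w$, it is $K\sqrt w$-stable with probability at least $p_0$. Set $\nu=1/(Kw^2)$, so that all of (\ref{eq.par}) holds.

We define a test for Definition \ref{def.2}. Given $A$, construct $(\Phi,y)$ as in Section \ref{sec.plant}, and reject if $|U|>m$. Otherwise run the decoder with $\varepsilon=2\nu$, and form
\[
\hat S=\big\{i\in U:\ip{\hat x}{\hat g_i}\geq1/(2\sqrt s)\big\}.
\]
Accept if and only if
\[
s/2\leq|\hat S|\leq2s\qquad\mbox{and}\qquad\|A_U\mathbf 1_{\hat S}\|\leq c_1\sqrt{ns},
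\]
where $c_1>0$ is a small constant. Since $N\leq s^{O(1)}$, the test runs in polynomial time.

Let $\mathcal Z$ be the set of vectors in $\{0,\pm1\}^m$ with at most $2s$ nonzero entries. Then $|\mathcal Z|\leq e^{O(sL)}\leq e^{C_1n}$ for a constant $C_1$.

Under the null law, (F1) shows that a fixed $\xi\in\mathcal Z$ with at least $s/2$ nonzero entries satisfies $\|A\xi\|\leq c_1\sqrt{ns}$ with probability at most $(2ec_1^2)^{n/2}$. If $c_1$ is small, a union bound shows that the test accepts with probability $o(1)$.

Under the planted law, Proposition \ref{prop.1}(ii) shows that the decoder is $K\sqrt w$-stable for $\Phi$ with probability at least $p_0-o(1)$. This event concerns $\Phi$ alone and covers all signals, so it does not matter that $x$ depends on $\Phi$. By Proposition \ref{prop.1}(i), with probability at least $p_0/2-o(1)$,
\[
\|\hat x-x\|\leq2K\sqrt w\,\nu=o(1),\qquad\mbox{and hence}\qquad|\hat S\triangle S|\leq4s\|\hat x-x\|^2=o(s).
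\]
Given the spike, the rows of $A$ have covariance at most $\mathrm{Id}$. By (F1) and a union bound, there is a constant $C_2$ such that, with high probability, $\|A\xi\|\leq C_2\sqrt n\|\xi\|$ for all $\xi\in\mathcal Z$. On these events, $|\hat S|=(1+o(1))s$ and
\[
\|A_U\mathbf 1_{\hat S}\|\leq2\nu\sqrt{ns}+C_2\sqrt{n|\hat S\triangle S|}=o(\sqrt{ns}).
\]
So the test accepts with probability at least $p_0/2-o(1)$. This contradicts Assumption \ref{ass.1}. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor.1}.}
By (\ref{eq.strict}) and compactness of the range of $(\bar d,\bar L)$, there is $c_p>0$ with $n_p\leq(1-3c_p)n_1$ for all large $L$. Apply Theorems \ref{the.1} and \ref{the.3} with $\eta=c_p$. \qed

\section{Conclusion}\label{sec.5}

In the regime (\ref{eq.regime}), the number $n_1$ in (\ref{eq.np}) is the threshold for uniform recovery by $l_2/l_1$ minimization from Gaussian measurements. Each non-convex program with $p<1$ saves a constant fraction of these measurements. Under Assumption \ref{ass.1}, no polynomial-time method saves a constant fraction while keeping a uniform and stable guarantee. This includes ADMM and reweighting schemes run for polynomially many steps.

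The result is consistent with the gains seen in simulations such as those of \cite{HLHW}. Those use signals independent of the matrix, whereas our hard signals depend on it. We make no hardness claim for designed matrices, for a fixed ratio $s/M$, for blocks longer than $(M/s)^{o(1)}$, or for decoders that need exactly noiseless data. We also do not know whether Assumption \ref{ass.1} can be replaced by the planted clique conjecture.

\end{document}
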